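# Minimum density power divergence estimation for the Generalized Extreme-Value distribution with any shape above −1, with application to block maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum density power divergence estimator, with tuning parameter $\alpha>0$, is a robust alternative to maximum likelihood for the Generalized Extreme-Value distribution. Its asymptotic normality was known for exact samples with shape $\xi_0>-(1+\alpha)/(2+\alpha)$. We prove it for every $\xi_0>-1$ and every $\alpha>0$, and show that the bound $-1$ cannot be lowered. In the new range the upper endpoint is estimated faster than $\sqrt n$. We find its exact rate and limit law, which pass through four regimes. The results concern global minimizers over shapes up to $c\log n$, and we determine the critical value of $c$. Finally, we extend asymptotic normality to block maxima under a second-order condition, with an explicit bias, again for all $\xi_0>-1$.

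## 1 Introduction

The *Generalized Extreme-Value* (GEV) family consists of the possible non-degenerate limits of normalized maxima of i.i.d. variables, and is the standard model for block maxima. Its support depends on the parameters, so the behavior of an estimator depends strongly on the true shape $\xi_0$.

For the *Maximum Likelihood* (ML) estimator this dependence is well understood. Bücher and Segers (2017) prove asymptotic normality for $\xi_0>-1/2$, and Dombry and Ferreira (2019) extend it to block maxima in the same range. Consistency holds for $\xi_0>-1$ (Dombry, 2015), and global maximization is studied by Zhang and Shaby (2022). For $-1<\xi_0\le-1/2$, the endpoint estimator converges faster than $\sqrt n$, and the other parameters behave as if the endpoint were known (Smith, 1985; see Woodroofe, 1974, for the location model).

The sensitivity of ML to outliers has motivated robust methods, such as that of Dupuis and Field (1998) and the *Minimum Density Power Divergence* (MDPD) estimator of Basu et al. (1998). Juárez and Schucany (2004) apply the latter to the generalized Pareto distribution. The closest work to ours is Huet and Prosdocimi (2025). Their Theorem 3.1 gives consistency and asymptotic normality of the MDPD estimator for an exact GEV sample with $\xi_0>-(1+\alpha)/(2+\alpha)$. At that threshold, one of the matrices in the sandwich covariance becomes infinite. They leave open the behavior of the estimator under second-order conditions.

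In this paper, we remove the restriction depending on $\alpha$ and settle the second-order question. The passage through the threshold is the MDPD counterpart of Smith's phenomenon, with two differences. The MDPD criterion stays finite when observations lie beyond the fitted endpoint. Also, its curvature and the variance of its gradient become infinite at different shapes, which creates a range of endpoint limits that ML does not have.

Section 2 fixes the notation. Section 3 states the results for GEV samples, the main one being Theorem 3.2. Section 4 treats block maxima and Section 5 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Generalized extreme value distribution

For $\theta=(\mu,\sigma,\xi)$ with $\sigma>0$, the GEV distribution function and density are, on the support,
$$F_\theta(x)=e^{-t},\qquad f_\theta(x)=\sigma^{-1}t^{1+\xi}e^{-t},\qquad t=\Big(1+\xi\frac{x-\mu}{\sigma}\Big)^{-1/\xi},$$
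with $t=e^{-(x-\mu)/\sigma}$ if $\xi=0$. For $\xi<0$ the upper endpoint is $\omega=\mu-\sigma/\xi$, and $f_\theta(\omega)$ is the limit from the left. We write $F_0$, $f_0$ and $P$ for the distribution function, density and law at the true value $\theta_0$. The score at $\theta_0$ is $S=\nabla_\theta\log f_\theta|_{\theta_0}$.

### 2.2 Minimum density power divergence estimators

Fix $\alpha>0$. The density power divergence is
$$d_\alpha(f_0,f)=\int\Big\{f^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_0f^\alpha+\frac1\alpha f_0^{1+\alpha}\Big\}.$$
Given $X_1,\dots,X_n$, the MDPD criterion is
$$H_n(\theta)=I(\theta)-\Big(1+\frac1\alpha\Big)\frac1n\sum_{i=1}^nf_\theta^\alpha(X_i),\qquad I(\theta)=\int f_\theta^{1+\alpha}=\frac{\Gamma(\alpha(1+\xi)+1)}{\sigma^\alpha(1+\alpha)^{\alpha(1+\xi)+1}},$$
for $\xi>-(1+\alpha)/\alpha$. Its minimizers are equivariant under changes of location and scale of the data.

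## 3 MDPD estimator for GEV distributions

In this section $X_1,X_2,\dots$ are i.i.d. with law $P$. An MDPD estimator $\hat\theta_n$ is any measurable minimizer of $H_n$ over
$$\Theta_n=\mathbb R\times(0,\infty)\times[-1,\bar\xi_n].$$
The first result explains this choice of domain. Put $c_\alpha=1/\{\alpha\log(1+1/\alpha)\}$.

**Theorem 3.1 (Existence and consistency).**

1. *Suppose that $\xi_0\ge-1$ and*
$$\liminf\bar\xi_n>\xi_0,\qquad\limsup\bar\xi_n/\log n<c_\alpha.\tag{1}$$
*Then, almost surely, $\hat\theta_n$ exists for all large $n$ and $\hat\theta_n\to\theta_0$.*
2. *If $\liminf\bar\xi_n/\log n>c_\alpha$, then $\inf_{\Theta_n}H_n=-\infty$ for all large $n$, whatever the sample.*
3. *On $\{-(1+\alpha)/\alpha<\xi<-1\}$, the criterion is unbounded below and has no local minimizer with a finite value, whatever the sample.*

In particular, $H_n$ has no finite minimum over its whole domain, so the theorem of Huet and Prosdocimi (2025) must be read as a statement about local minimizers. The choice $\bar\xi_n=\frac13c_\alpha\log n$ satisfies all our assumptions and needs no knowledge of $\theta_0$.

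Two thresholds govern the limit laws:
$$\xi_J=-\frac{1+\alpha}{2+\alpha},\qquad\xi_K=-\frac{1+2\alpha}{2+2\alpha},\qquad-1<\xi_K<\xi_J<-\tfrac12 .$$
For $\xi_0>-1$, the matrix $\int SS^\top f_0^{1+\alpha}$ is finite exactly when $\xi_0>\xi_J$, and $\int SS^\top f_0^{1+2\alpha}$ is finite exactly when $\xi_0>\xi_K$. Define
$$T=I_3\quad\text{if }\xi_0>\xi_J,\qquad T=\begin{pmatrix}1/\xi_0&-\sigma_0/\xi_0^2\\1&0\\0&1\end{pmatrix}\quad\text{if }-1<\xi_0\le\xi_J .$$
In the second case the columns of $T$ span the directions that leave the endpoint fixed. Let
$$J=\int(T^\top S)(T^\top S)^\top f_0^{1+\alpha},\qquad K=\operatorname{Var}_P(T^\top Sf_0^\alpha),\qquad\ell=TJ^{-1}T^\top Sf_0^\alpha,$$
with $\ell=0$ outside the support. The matrices $J$ and $K$ are finite and positive definite in both cases.

**Theorem 3.2 (Asymptotic normality).** *Let $\alpha>0$ and $\xi_0>-1$, and assume (1). Then*
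$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\{\ell(X_i)-P\ell\}+o_P(1)\ \overset d\longrightarrow\ \mathcal N(0,\Sigma),\qquad\Sigma=TJ^{-1}KJ^{-1}T^\top.$$
*The diagonal entries of $\Sigma$ are positive. Its rank is three if $\xi_0>\xi_J$, and two otherwise.*

For $\xi_0>\xi_J$ this is the covariance found by Huet and Prosdocimi (2025). The range $\xi_0>-1$ is the largest possible. Indeed, by Theorem 3.1(3), every local minimizer with a finite value has $\hat\xi_n\ge-1$. It is therefore inconsistent if $\xi_0<-1$. If $\xi_0=-1$, then $\hat\xi_n-\xi_0\ge0$, which excludes a non-degenerate normal limit.

**Remark 3.1 (Confidence intervals).** The matrix $\Sigma=\Sigma(\theta_0)$ is continuous on $\{\xi_0>-1\}$. Away from $\xi_J$ this follows from dominated convergence. At $\xi_J$, use the coordinates $(\omega,\sigma,\xi)$. As $\xi_0\downarrow\xi_J$, the $(\omega,\omega)$ entry of $J$ tends to infinity, while its other entries and those of $K$ have finite limits. Block inversion then gives the rank-two formula in the limit. Hence coordinatewise Wald intervals based on $\Sigma(\hat\theta_n)$ are asymptotically valid at every $\xi_0>-1$, without knowledge of the regime.

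When $\xi_0\le\xi_J$, Theorem 3.2 says only that $\hat\omega_n-\omega_0=o_P(n^{-1/2})$. We now give the exact behavior. For $-1<\xi_0<0$, set
$$\beta=-1/\xi_0>1,\qquad\nu=\alpha(\beta-1),\qquad p=\beta+\nu,\qquad q=\beta+2\nu.$$
Then $p-2$ has the sign of $\xi_0-\xi_J$, and $q-2$ has the sign of $\xi_0-\xi_K$.

Let $\eta=(\sigma,\xi)$. Let $w_\eta$ be the Weibull density of $\omega-X$ for $X\sim F_\theta$, and put $g_\eta=w_\eta^\alpha/\alpha$. Both vanish on $(-\infty,0]$. The subscript $0$ refers to the standardized value $\eta_0=(-\xi_0,\xi_0)$, so that $w_0(y)=\beta y^{\beta-1}e^{-y^\beta}$. With $\dot g_0=\nabla_\eta g_\eta|_{\eta_0}$ and $Y\sim w_0$, put
$$J_\eta=\int_0^\infty\dot g_0\dot g_0^\top w_0^{1-\alpha},\qquad j=\int_0^\infty\dot g_0w_0',\qquad\tau^2=\operatorname{Var}\{g_0'(Y)-j^\top J_\eta^{-1}\dot g_0(Y)\}.$$
Let $k_0=\beta^{1+\alpha}(\beta-1)^2$. For $p<2$, with $\mathrm B$ the Beta function, define
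$$k_+=\frac{k_0\mathrm B(\beta-1,2-p)}{p-1},\qquad k_-=\frac{k_0\mathrm B(\nu,2-p)}{p-1},\qquad\varphi(z)=\Big(\frac{z_+}{k_+}\Big)^{\frac1{p-1}}-\Big(\frac{z_-}{k_-}\Big)^{\frac1{p-1}},$$
where $z_\pm=\max(\pm z,0)$.

**Theorem 3.3 (Limit laws of the endpoint).** *Assume (1). Let $\hat h_n=|\xi_0|(\hat\omega_n-\omega_0)/\sigma_0$, and let $N$ be standard normal.*

*(a) If $\xi_0=\xi_J$, then $\sqrt n\,(\log n)\,\hat h_n\overset d\to2\tau N/k_0$.*

*(b) If $\xi_K<\xi_0<\xi_J$, then $n^{1/(2p-2)}\,\hat h_n\overset d\to\varphi(\tau N)$.*

*(c) If $\xi_0=\xi_K$, then $(n/\log n)^{1/\beta}\,\hat h_n\overset d\to\varphi(\beta^\alpha(\beta-1)N)$.*

*(d) If $-1<\xi_0<\xi_K$, then $n^{1/\beta}\,\hat h_n$ converges in distribution to the almost surely unique maximizer over $\mathbb R$ of*
$$\Xi(u)=\lim_{R\to\infty}\Big[\sum_{z_k\le R}\{(z_k+u)_+^\nu-z_k^\nu\}-\frac{\nu\beta}{p-1}R^{p-1}u\Big].\tag{2}$$
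*Here $z_1<z_2<\cdots$ is a Poisson process on $(0,\infty)$ with intensity $\beta z^{\beta-1}$.*

*Each limit is almost surely finite and non-zero.*

The rate in (d) is the ML rate (Woodroofe, 1974; Smith, 1985). Thus, within $-1<\xi_0<-1/2$, the MDPD estimator keeps the ML rate for the endpoint exactly when $\xi_0<\xi_K$. Signed powers of a normal variable, as in (b) and (c), are familiar from irregular quantile problems (Knight, 1998).

**Remark 3.2 (Influence function).** Near the endpoint, the location component of $Sf_0^\alpha$ is of exact order $(\omega_0-x)^{\nu-1}$. It is unbounded for $-1<\xi_0<-\alpha/(1+\alpha)$. The boundedness asserted in Proposition 3.1 of Huet and Prosdocimi (2025) therefore requires $\xi_0\ge-\alpha/(1+\alpha)$. For the same reason, the general theorem of Juárez and Schucany (2006), which assumes a bounded gradient, does not apply in our new range. We integrate by parts against the empirical process instead.

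## 4 Application: block maxima

Now let $X_1,\dots,X_n$ be the maxima of $n$ disjoint blocks of $m=m_n\to\infty$ i.i.d. variables with distribution function $G$. Put $V=(-1/\log G)^{\leftarrow}$. For $\rho\le0$, define
$$Q(s)=\int_0^se^{\xi_0u}du,\qquad\Psi(s)=\int_0^se^{\xi_0u}\int_0^ue^{\rho v}\,dv\,du.$$
We use the second-order condition of Dombry and Ferreira (2019): there are a function $a>0$ and a function $A\to0$ of constant sign such that
$$\lim_{t\to\infty}\frac1{A(t)}\Big\{\frac{V(te^s)-V(t)}{a(t)}-Q(s)\Big\}=\Psi(s),\qquad s\in\mathbb R.\tag{3}$$
Set $\Psi_\infty=\Psi(+\infty)=1/\{\xi_0(\xi_0+\rho)\}$ if $\xi_0<0$, and $\Psi_\infty=0$ otherwise. Compute $\ell$ and $\Sigma$ at $\theta_0=(0,1,\xi_0)$.

**Theorem 4.1 (Asymptotic normality for block maxima).** *Assume (3) with $\xi_0>-1$, and $\sqrt nA(m)\to\lambda\in\mathbb R$. Assume (1) with $c_\alpha/2$ in place of $c_\alpha$. Then $\hat\theta_n$ exists with probability tending to one, and*
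$$\sqrt n\Big(\frac{\hat\mu_n-V(m)}{a(m)},\ \frac{\hat\sigma_n}{a(m)}-1,\ \hat\xi_n-\xi_0\Big)^\top\overset d\longrightarrow\mathcal N(\lambda b,\Sigma),$$
*where, for a standard Gumbel variable $\zeta$,*
$$b=(\Psi_\infty,0,0)^\top+E\big[\ell'(Q(\zeta))\{\Psi(\zeta)-\Psi_\infty\}\big].$$

No density is assumed for $G$. The corresponding ML result of Dombry and Ferreira (2019) requires $\xi_0>-1/2$.

## 5 Conclusion

The MDPD estimator of the GEV parameters is asymptotically normal for all $\xi_0>-1$, both for exact samples and for block maxima. The tuning parameter does not affect this range. It determines where the covariance loses a rank and how fast the endpoint is estimated. We have not treated the limit law at the single value $\xi_0=-1$, or serial dependence. Proposition C.1 below does not use independence and may serve as a starting point for the latter.

## Appendix A Additional background

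Constants $c,C>0$ may change from line to line, as may random variables $C_n=O_P(1)$. Let $\mathbb P_n$ and $F_n$ be the empirical measure and distribution function. Put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\psi_\theta=f_\theta^\alpha/\alpha$. Define
$$D(\theta)=\frac{d_\alpha(f_0,f_\theta)}{1+\alpha}=\int\!\!\int_{f_0(x)}^{f_\theta(x)}(u-f_0(x))u^{\alpha-1}\,du\,dx,\tag{4}$$
$$L_n(\theta)=\frac{H_n(\theta)-H_n(\theta_0)}{1+\alpha}=D(\theta)-n^{-1/2}\mathbb G_n(\psi_\theta-\psi_{\theta_0}).$$

**Derivatives.** The variable $s=-\log t$ satisfies $x=\mu+\sigma\int_0^se^{\xi u}du$. Implicit differentiation gives
$$\partial_xs=-\partial_\mu s=\frac{e^{-\xi s}}\sigma,\qquad\partial_\sigma s=-\frac1\sigma\int_0^se^{-\xi u}du,\qquad\partial_\xi s=-\int_0^s(s-u)e^{-\xi u}du.\tag{5}$$
Suppose $v^\top S\equiv0$. Integration in $x$ gives $v^\top\nabla F_{\theta_0}\equiv0$, so $v^\top\nabla_\theta s\equiv0$, and $v=0$ by (5). Also $Sf_0^\alpha\to0$ as $s\to-\infty$, so $v^\top Sf_0^\alpha$ can be constant only if $v=0$. Thus $J$ and $K$ are positive definite. Their finiteness follows from the bounds in Appendix C.

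**The uniform empirical process.** Denote it by $\mathbb U_n$. Doob's inequality for the martingale $\mathbb U_n(u)/(1-u)$, together with symmetry, gives the first bound below. Summation over dyadic $z$ gives the second:
$$E\sup_{u\le z}|\mathbb U_n(u)|\le C\sqrt z,\qquad\sup_{0<u<1}\frac{|\mathbb U_n(u)|}{\{u(1-u)\}^\kappa}=O_P(1)\quad(0\le\kappa<\tfrac12).\tag{6}$$

## Appendix B Proof of Theorem 3.1

For $\xi\ge-1$, the density $f_\theta$ is unimodal, with maximum $\sigma^{-1}\{(1+\xi)/e\}^{1+\xi}$. The ratio $\mathcal R(\xi)=\|f_\theta\|_\infty^\alpha/I(\theta)$ depends only on $\xi$ and is continuous. Stirling's formula gives
$$\log\mathcal R(\xi)\sim\xi/c_\alpha,\qquad\xi\to\infty.\tag{7}$$

**Part 1.** We first show that $D(\theta_k)\to0$ implies $\theta_k\to\theta_0$. The inner integral in (4) is non-negative and increases as $f_\theta(x)$ moves away from $f_0(x)$. So every subsequence has a further subsequence along which $f_{\theta_k}\to f_0$ almost everywhere. By Scheffé's lemma, the quantiles $x_s=\mu+\sigma\int_0^se^{\xi u}du$ converge. Since $\mu=x_0$ and $e^\xi=(x_1-x_0)/(x_0-x_{-1})$, the parameters converge too.

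Apply Bernstein's inequality to the $O(n^2)$ intervals whose ends are quantiles of $P$ at multiples of $1/n$, with failure probability $2n^{-4}$ for each. Any interval lies between two such intervals whose masses differ by at most $2/n$. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$|\mathbb P_n(E)-P(E)|\le\delta P(E)+\frac{C\log n}{\delta n}\qquad\text{for all intervals }E\text{ and all }\delta\in(0,1].$$
The level sets of $f_\theta^\alpha$ are intervals. Integrating over the level gives
$$|(\mathbb P_n-P)f_\theta^\alpha|\le\delta Pf_\theta^\alpha+\frac{C\log n}{\delta n}\mathcal R(\xi)I(\theta).$$
By (1) and (7), $\mathcal R(\xi)\le Cn^{1-\epsilon}$ on $\Theta_n$ for some $\epsilon>0$. Take $\delta=n^{-\epsilon/2}$. Hölder's inequality gives $Pf_\theta^\alpha\le CI(\theta)^{\alpha/(1+\alpha)}$, and hence $Pf_\theta^\alpha+I(\theta)\le C(1+D(\theta))$. We conclude that
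$$\epsilon_n:=\sup_{\theta\in\Theta_n}\frac{|L_n(\theta)-D(\theta)|}{1+D(\theta)}\longrightarrow0.\tag{8}$$

The set $\{\theta\in\Theta_n:L_n(\theta)\le0\}$ contains $\theta_0$ and is eventually contained in $\{D\le2\epsilon_n\}$. It therefore shrinks to $\theta_0$. Since $\theta\mapsto f_\theta(x)$ is upper semicontinuous on $\{\xi\ge-1\}$, the function $L_n$ is lower semicontinuous and attains its minimum on this set.

**Part 2.** Take $\xi=\bar\xi_n$ and place the mode at $X_1$. Then
$$H_n(\theta)\le I(\theta)\{1-(1+1/\alpha)\mathcal R(\bar\xi_n)/n\}.$$
By (7), the factor in braces is eventually negative. Let $\sigma\to0$.

**Part 3.** For $\xi<-1$, the function $t^{1+\xi}e^{-t}$ decreases strictly from $+\infty$. Fix $(\sigma,\xi)$. Then $H_n\to-\infty$ as $\omega\downarrow X_i$, and $H_n$ is strictly increasing in $\omega$ on each component of $(\min_iX_i,\infty)\setminus\{X_1,\dots,X_n\}$. If $\omega<\min_iX_i$, then $H_n=I(\theta)$, which is strictly decreasing in $\sigma$ at fixed $(\omega,\xi)$. Thus no point is a local minimizer with a finite value. ∎

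## Appendix C Proof of Theorem 3.2

Call $\kappa$ *admissible* if $\kappa=0$ in the case $\xi_0\ge0$, or if $0\le\kappa<1/2$ in the case $\xi_0<0$.

**Proposition C.1.** *Let $\xi_0>-1$, and let $F_n$ be the empirical distribution function of arbitrary random variables. Suppose that, for each admissible $\kappa$,*
$$\sqrt n\,|F_n(x)-F_0(x)|\le C_n\{1-F_0(x)\}^\kappa\quad\text{for all }x.\tag{9}$$
*Suppose also that $\hat\theta_n\to\theta_0$ in probability and that, with probability tending to one, $\hat\theta_n$ minimizes $H_n$ over a fixed neighborhood of $\theta_0$. Then*
$$\sqrt n(\hat\theta_n-\theta_0)=\mathbb G_n\ell+o_P(1).$$
*Moreover, $\ell\in L^2(P)$, and $\int(1-F_0)^\kappa|\ell'|<\infty$ for some admissible $\kappa$.*

For a GEV sample, (9) follows from (6). The proposition, Theorem 3.1 and the central limit theorem then give the limit in Theorem 3.2. The claims about $\Sigma$ hold because $T$ has full column rank and no zero row. We prove the proposition in three steps.

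### C.1 Expansion for $\xi_0\ge0$

Given $\epsilon>0$, restrict $\theta$ to a compact neighborhood of $\theta_0$ on which $\xi\ge-\epsilon$. The functions of $(s,\theta)$ in (5), and their derivatives of any fixed order, are $O(e^{2\epsilon s})$ for $s\ge0$ and $O(e^{C|s|})$ for $s\le0$. Also
$$\psi_\theta=\alpha^{-1}\sigma^{-\alpha}\exp\{-\alpha(1+\xi)s-\alpha e^{-s}\},\qquad F_\theta=\exp(-e^{-s}).$$
Take $\epsilon$ small. Then the partial derivatives of $\psi_\theta$ and $F_\theta$ in $(x,\theta)$, of orders one to four, are $O(e^{-c|s|})$. So are the $s$-derivatives of these partial derivatives.

At the boundary of the support $|s|\to\infty$, so $\psi_\theta$ and $F_\theta$ are $C^3$ across it. Their first and second $\theta$-derivatives are uniformly bounded and have uniformly bounded total variation in $x$.

Put $v=\theta-\theta_0$. Integration by parts and (9) give
$$\mathbb G_n(\psi_\theta-\psi_{\theta_0})=v^\top\mathbb G_n(Sf_0^\alpha)+O(C_n|v|^2).\tag{10}$$
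Since $\theta'\mapsto d_\alpha(f_\theta,f_{\theta'})$ is smallest at $\theta'=\theta$, we have $\nabla I(\theta)=(1+\alpha)\int f_\theta\nabla\psi_\theta$. Consequently
$$\nabla D(\theta)=\int(f_\theta-f_0)\nabla\psi_\theta=-\int(F_\theta-F_0)\,\partial_x\nabla\psi_\theta=Jv+O(|v|^2).\tag{11}$$
In this case $\ell$ is bounded and of bounded variation.

### C.2 Expansion for $-1<\xi_0<0$

By equivariance, take $\omega_0=0$ and $\sigma_0=-\xi_0$. Put $Y=-X$. Use the coordinates $(h,\eta)$ with $h=\omega$, and write $v=\eta-\eta_0$. Then $\psi_\theta(X)=g_\eta(Y+h)$.

Differentiating the Weibull density shows that, for any $\epsilon\in(0,\nu)$ and all $\eta$ sufficiently near $\eta_0$,
$$|\partial_\eta^k\partial_y^ig_\eta(y)|\le Cy^{\nu-\epsilon-i}e^{-y},\qquad y>0,\quad 0\le i,k\le3.\tag{12}$$
The same holds for $w_\eta$ with $\beta-1$ in place of $\nu$. For the $y$-derivatives of $g_0$ and $w_0$ one can take $\epsilon=0$. As $y\downarrow0$,
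$$g_0'(y)\sim\beta^\alpha(\beta-1)y^{\nu-1},\qquad w_0'(y)\sim\beta(\beta-1)y^{\beta-2}.\tag{13}$$

**Lemma C.2.** *Put $D_0(h)=D(h,\eta_0)$. As $(h,v)\to0$,*
$$D(0,\eta)=\tfrac12v^\top J_\eta v+o(|v|^2),\qquad D(h,\eta)-D(0,\eta)=D_0(h)+h\,v^\top j+o(|h||v|),$$
*and*
$$D_0(h)\sim\begin{cases}\frac12h^2\int g_0'w_0',&p>2,\\[2pt] \frac12k_0h^2\log(1/|h|),&p=2,\\[2pt] k_{\operatorname{sign}h}|h|^p/p,&p<2.\end{cases}$$

*Proof.* By (12), $D(0,\eta)$ is twice continuously differentiable, with gradient $\int(w_\eta-w_0)\nabla g_\eta$. This gives the first expansion. Next,
$$D(h,\eta)-D(0,\eta)-D_0(h)=-\int(g_\eta-g_0)(y)\{w_0(y-h)-w_0(y)\}\,dy.$$
The first factor is $v^\top\dot g_0+O(|v|^2)$ uniformly. The second is $-hw_0'+o(h)$ in $L^1$, because $w_0$ is absolutely continuous on $\mathbb R$ with integrable derivative. This gives the second expansion.

We have $D_0'(h)=\int g_0(y+h)w_0'(y)\,dy$, so $D_0'(0)=0$. By Fubini's theorem $D_0'$ is absolutely continuous, and for $h>0$,
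$$D_0''(h)=\int_0^\infty g_0'(y+h)w_0'(y)\,dy,\qquad D_0''(-h)=\int_0^\infty g_0'(y)w_0'(y+h)\,dy.$$

If $p>2$, both integrands are dominated by $C(1+y^{\nu-1}+y^{\beta-2}+y^{p-3})$ on $(0,1)$ and by $Ce^{-y}$ beyond. Both integrals therefore tend to $\int g_0'w_0'$.

If $p<2$, substitute $y=hz$. By (13) and dominated convergence,
$$h^{2-p}D_0''(h)\to k_0\int_0^\infty(1+z)^{\nu-1}z^{\beta-2}dz=(p-1)k_+,$$
$$h^{2-p}D_0''(-h)\to k_0\int_0^\infty z^{\nu-1}(1+z)^{\beta-2}dz=(p-1)k_-.$$

If $p=2$, the ranges $y<Mh$ and $y>1/M$ contribute $O(1)$ for fixed $M$. Between them, the ratio of either integrand to $k_0/y$ is uniformly close to one when $M$ is large. So $D_0''(\pm h)\sim k_0\log(1/h)$.

In each case, integrate twice. ∎

We turn to the random part. Let $B_n(y)=\mathbb G_n\mathbf 1\{Y\le y\}$. By (9), all $Y_i$ are positive and $|B_n(y)|\le C_n(y\wedge1)^r$ for each $0\le r<\beta/2$. Define
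$$\|\phi\|_r=\int_0^\infty(y\wedge1)^r|\phi'(y)|\,dy.$$
If $\phi$ is locally absolutely continuous on $(0,\infty)$, vanishes at infinity and has $\|\phi\|_r<\infty$, Fubini's theorem gives
$$\mathbb G_n\phi=-\int_0^\infty B_n\phi',\qquad|\mathbb G_n\phi|\le C_n\|\phi\|_r.\tag{14}$$
Write $\Delta_h\phi=\phi(\cdot+h)-\phi$.

**Lemma C.3.** *Let $\phi$ vanish on $(-\infty,0]$ and be $C^2$ on $(0,\infty)$. Suppose that $|\phi^{(i)}(y)|\le y^{d-i}e^{-y}$ for $i=0,1,2$, where $d>0$ and $r+d\ne1$. Then, for $|h|\le1$,*
$$\|\Delta_h\phi\|_r\le C|h|^{\min(1,r+d)},$$
*with $C$ depending only on $r$ and $d$. If $r+d>1$, then also $\|\Delta_h\phi-h\phi'\|_r=o(h)$.*

*Proof.* The range $y\le2|h|$ contributes at most $C|h|^r\int_0^{3|h|}y^{d-1}dy=C|h|^{r+d}$. If $r+d>1$, the same bound holds for the contribution of $h\phi'$ on this range. For $y>2|h|$,
$$|\phi'(y+h)-\phi'(y)|\le C|h|y^{d-2}e^{-y/2}.$$
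Integration gives the first claim, and dominated convergence gives the second. ∎

Choose $r<\beta/2$ and $\epsilon>0$ so that $r+\nu-\epsilon>1$ if $q>2$, and $r+\nu-\epsilon>p/2$ if $q\le2$. This is possible because $\beta/2+\nu=q/2>p/2$. Put
$$\gamma=\min(1,r+\nu-\epsilon),\qquad N_n(h)=\mathbb G_n\Delta_hg_0.$$
By (12), (14) and Lemma C.3,
$$|N_n(h)|\le C_n|h|^\gamma,\qquad\text{and}\qquad N_n(h)=h\,\mathbb G_ng_0'+C_n\,o(h)\ \text{ if }q>2.\tag{15}$$
Applying the lemma to a constant multiple of $(g_\eta-g_0)/|v|$ gives $|\mathbb G_n\Delta_h(g_\eta-g_0)|\le C_n|v||h|^\gamma$. Also $\|g_\eta-g_0-v^\top\dot g_0\|_0=O(|v|^2)$. Combining these bounds with Lemma C.2, we obtain
$$L_n(0,\eta)=\tfrac12v^\top J_\eta v-n^{-1/2}v^\top\mathbb G_n\dot g_0+o(|v|^2)+O(C_nn^{-1/2}|v|^2),\tag{16}$$
$$L_n(h,\eta)-L_n(0,\eta)=D_0(h)-n^{-1/2}N_n(h)+h\,v^\top j+o(|h||v|)+O(C_nn^{-1/2}|v||h|^\gamma).\tag{17}$$

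The components of $\ell$ are linear combinations of those of $\dot g_0$ and, only when $p>2$, of $g_0'$. The function $\dot g_0$ is bounded and has bounded variation. When $q>2$, we have $Pg_0'^2<\infty$ and $\|g_0'\|_r<\infty$. This proves the last sentence of the proposition.

### C.3 Minimization

In every case we now have, as $\theta\to\theta_0$, an expansion
$$L_n=\mathcal D+\tfrac12v^\top Jv-n^{-1/2}v^\top Z_n+o(1)\,(\varrho^2+C_nn^{-1/2}\varrho),\qquad\varrho^2=\mathcal D+|v|^2,\tag{18}$$
with $\mathcal D\ge0$ and $Z_n=O_P(1)$. The terms are as follows.

- If $\xi_0>\xi_J$, then $\mathcal D=0$, $v$ is the full parameter increment, and $Z_n=\mathbb G_n(Sf_0^\alpha)$. For $\xi_0\ge0$ this follows from (10) and (11). For $\xi_0<0$ it follows from (15)–(17), with $v$, $S$ and $J$ expressed in the coordinates $(h,\eta)$.
- If $\xi_0\le\xi_J$, then $\mathcal D=D_0(h)$, $v=\eta-\eta_0$, $J=J_\eta$ and $Z_n=\mathbb G_n\dot g_0=\mathbb G_n(T^\top Sf_0^\alpha)$. Here Lemma C.2 gives $|h|+|h|^\gamma=o(\sqrt{D_0(h)})$. So all terms of (17) other than $D_0(h)$ enter the remainder.

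Consistency and $L_n(\hat\theta_n)\le0$ give $\hat\varrho=O_P(n^{-1/2})$. Compare $\hat\theta_n$ with the point $v^*=n^{-1/2}J^{-1}Z_n$, taking $h=0$ in the second case. By (18),
$$\hat{\mathcal D}+\tfrac12(\hat v-v^*)^\top J(\hat v-v^*)=o_P(1/n).$$
Thus $\hat v=v^*+o_P(n^{-1/2})$, and in the second case $\hat h_n=o_P(n^{-1/2})$. The delta method returns us to $\theta$, since in the second case $T=\partial\theta/\partial\eta$ at fixed $\omega$. ∎

## Appendix D Proof of Theorem 3.3

We keep the standardization of Section C.2. Here $p\le2$, so $\nu<1<\beta<2$. The estimator $\hat h_n$ minimizes
$$\Pi_n(h)=L_n(h,\hat\eta_n)-L_n(0,\hat\eta_n).$$
Treating the faster coordinate after the slower ones is a standard device for mixed rates (Radchenko, 2008). By Section C.3, we may restrict attention to $|h|\le n^{-1/2}$. Let $\delta_n$ be the reciprocal of the rate claimed in each case. Then $\delta_n=o(n^{-1/2})$.

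We use the usual argmin argument (van der Vaart and Wellner, 1996, Section 3.2) in the following form. Suppose that $\hat h_n/\delta_n$ is tight and that positive multiples of $\Pi_n(\delta_n\,\cdot)$ converge in law, uniformly on compact sets, to a continuous process. In any joint subsequential limit, the limit of $\hat h_n/\delta_n$ minimizes that process. If the process has at most one minimizer almost surely, then it has exactly one, and $\hat h_n/\delta_n$ converges to it in law.

### D.1 Cases (a) and (b)

Here $q>2$. Insert $\hat v=n^{-1/2}J_\eta^{-1}\mathbb G_n\dot g_0+o_P(n^{-1/2})$ and (15) into (17). Uniformly in $|h|\le n^{-1/2}$,
$$\Pi_n(h)=D_0(h)-n^{-1/2}h\{W_n+o_P(1)\},\qquad W_n=\mathbb G_n(g_0'-j^\top J_\eta^{-1}\dot g_0)\overset d\to\tau N.$$
We have $\tau>0$, because $g_0'$ is unbounded and $\dot g_0$ is bounded.

The inequality $\Pi_n(\hat h_n)\le0$ and Lemma C.2 give $\hat h_n=O_P(\delta_n)$. The process $\sqrt n\,\Pi_n(\delta_nu)/\delta_n$ converges to $k_0u^2/4-\tau Nu$ in case (a), and to $k_{\operatorname{sign}u}|u|^p/p-\tau Nu$ in case (b). Their unique minimizers are $2\tau N/k_0$ and $\varphi(\tau N)$.

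### D.2 The rate in cases (c) and (d)

Now $q\le2$. At $v=\hat v$, the last three terms of (17) are $O_P(n^{-1/2}|h|+n^{-1}|h|^\gamma)$. We have $n^{-1/2}=o(\delta_n^{p-1})$, $n^{-1}\le\delta_n^\beta$ and $\gamma>p/2>\nu$. Hence, uniformly in $|h|\le n^{-1/2}$,
$$\Pi_n(h)=D_0(h)-n^{-1/2}N_n(h)+o_P\big((|h|\vee\delta_n)^p\big).\tag{19}$$

By (6), $E\sup_{y\le z}|B_n(y)|\le Cz^{\beta/2}$. Split the integral in (14) at $2\delta$, as in Lemma C.3. For $q<2$ and small $\delta$, this gives
$$E\sup_{|h|\le\delta}|N_n(h)|\le C\delta^{\beta/2+\nu}+C\delta\int_{2\delta}^\infty y^{\beta/2+\nu-2}dy\le C\delta^{q/2}.$$
For $q=2$, put $\chi_\delta(y)=g_0'(y\vee2\delta)$. Taking one more Taylor term on $y>2\delta$ gives
$$E\sup_{|h|\le\delta}|N_n(h)-h\,\mathbb G_n\chi_\delta|\le C\delta+C\delta^2\int_{2\delta}^\infty y^{-2}dy\le C\delta.\tag{20}$$
By (13),
$$\operatorname{Var}\chi_\delta(Y)\sim\beta^{2\alpha+1}(\beta-1)^2\log(1/\delta).\tag{21}$$
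So in this case $E\sup_{|h|\le\delta}|N_n(h)|\le C\delta\sqrt{\log(1/\delta)}$.

Outside a single event of probability $o(1)$, the following holds for all $k\ge1$. If $2^{k-1}\delta_n<|\hat h_n|\le2^k\delta_n$, then (19), Lemma C.2 and $\Pi_n(\hat h_n)\le0$ force
$$\sup_{|h|\le2^k\delta_n}|N_n(h)|\ge c\sqrt n\,(2^k\delta_n)^p.$$
Since $p-q/2=\beta/2$, Markov's inequality bounds the probability of the last event by $C2^{-k\beta/2}$. Summing over large $k$ shows that $\hat h_n=O_P(\delta_n)$.

### D.3 Case (c)

Fix $M$ and take $\delta=M\delta_n$. Then $\|\chi_\delta\|_\infty=O(\delta_n^{-\beta/2})=o(\sqrt n)$. By (21) and Lindeberg's theorem,
$$\mathbb G_n\chi_\delta/\sqrt{\log n}\overset d\to\beta^\alpha(\beta-1)N.$$
Also $\delta_n^{p-1}=\sqrt{(\log n)/n}$. Thus (19) and (20) show that $\delta_n^{-p}\Pi_n(\delta_nu)$ converges in law, uniformly on $[-M,M]$, to $k_{\operatorname{sign}u}|u|^p/p-\beta^\alpha(\beta-1)Nu$. This proves (c).

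### D.4 Case (d)

*Existence of $\Xi$.* Let $\mathcal M_R=\sum_{z_k\le R}z_k^{\nu-1}-\beta R^{p-1}/(p-1)$. As $q<2$, the martingale $(\mathcal M_R-\mathcal M_1)_{R\ge1}$ is bounded in $L^2$. So $\mathcal M_R\to\mathcal M$ almost surely. As $p<2$, we also have $\sum_kz_k^{\nu-2}<\infty$ almost surely. The limit (2) therefore exists locally uniformly, and
$$\Xi(u)=\sum_k\{(z_k+u)_+^\nu-z_k^\nu-\nu uz_k^{\nu-1}\}+\nu\mathcal Mu.\tag{22}$$

*Convergence.* Put $z_{ni}=Y_i/\delta_n$ and $\phi_n(z)=z_+^\nu e^{-\alpha z_+^\beta/n}$. Since $D_0(h)-n^{-1/2}N_n(h)=-\mathbb P_n\Delta_hg_0$, (19) gives, uniformly in $|u|\le M$,
$$-\alpha\beta^{-\alpha}\delta_n^{-p}\Pi_n(\delta_nu)=\sum_i\{\phi_n(z_{ni}+u)-\phi_n(z_{ni})\}+o_P(1).$$
The points $z_{ni}$ have intensity $\beta z^{\beta-1}e^{-z^\beta/n}$. For $i=1,2$, we have $|\phi_n^{(i)}(z)|\le Cz^{\nu-i}$ uniformly in $n$.

Fix $R>2M$ and replace the sum over $z_{ni}>R$ by $u\,E\sum_{z_{ni}>R}\phi_n'(z_{ni})$. By Taylor's formula and a variance bound, the expected supremum of the error is at most $C(R^{p-2}+R^{q/2-1})$, uniformly in $n$. Since $Pg_0'=0$,
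$$E\sum_{z_{ni}>R}\phi_n'(z_{ni})=-E\sum_{z_{ni}\le R}\phi_n'(z_{ni})\longrightarrow-\frac{\nu\beta}{p-1}R^{p-1}.$$
The point process of the $z_{ni}$ in $(0,R]$ converges in total variation to that of the $z_k$, and $\phi_n(z)\to z_+^\nu$ locally uniformly. So, for fixed $R$, the modified process converges in law to the bracket in (2). Letting $R\to\infty$ proves convergence to $\Xi$ in $C[-M,M]$.

*Uniqueness.* Fix $k$ and condition on all points except $z_k$. The conditional law of $z_k$ is continuous. We can write
$$\Xi(u)+z_k^\nu=\Xi_k(u)+(z_k+u)_+^\nu,$$
where $\Xi_k$ depends only on the other points.

Call $z$ *bad* if $u\mapsto\Xi_k(u)+(z+u)_+^\nu$ has both a maximizer $u_1>-z$ and a maximizer $u_2\le-z$. For a bad $z$ the maximum equals $\Xi_k(u_2)$, and hence equals $\sup\Xi_k$. For any $z'>z$ we then have
$$\Xi_k(u_1)+(z'+u_1)^\nu>\sup\Xi_k,$$
so $z'$ is not bad. There is thus at most one bad value, and $z_k$ avoids it almost surely.

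It follows that, almost surely, all maximizers of $\Xi$ lie in a single interval $(-z_{k+1},-z_k]$ or in $(-z_1,\infty)$. By (22) and $\nu<1$, the function $\Xi$ is strictly concave on each of these intervals. So there is at most one maximizer.

Finally, $\Xi'(0)=\nu\mathcal M$. Conditioning on all points except $z_1$ shows that $\mathcal M\ne0$ almost surely, so the maximizer is non-zero. ∎

## Appendix E Proof of Theorem 4.1

We use three standard consequences of (3); see de Haan and Ferreira (2006, Appendix B) and Ferreira and de Haan (2015, Lemma 4.2).

1. The function $|A|$ is regularly varying with index $\rho$.
2. If $\xi_0<0$, then $V(\infty)-V(t)\sim a(t)/|\xi_0|$, and this function is regularly varying with index $\xi_0$.
3. (Drees' inequality.) One can multiply $a$ by $1+o(A)$ and $A$ by $1+o(1)$ so that the following holds. For each $\epsilon>0$ there is $t_0$ such that, whenever $t,te^s\ge t_0$, the quotient in (3) differs from $\Psi(s)$ by at most $\epsilon e^{(\xi_0+\rho)s+\epsilon|s|}$.

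The change of $a$ and $A$ in item 3 does not affect the theorem, and we make it. Put
$$Q_m(s)=\frac{V(me^s)-V(m)}{a(m)}-A(m)\Psi_\infty .$$
After the corresponding affine transformation, the observations are i.i.d. copies of $Q_m(\zeta)$. Let $F^{(m)}$ be their distribution function. Write $A=A(m)$ and $\Lambda(s)=\exp(-e^{-s})=F_0(Q(s))$. If $\xi_0<0$, letting $s\to\infty$ in item 3 shows that $Q_m(\infty)=Q(\infty)$ for large $m$. Thus $F^{(m)}$ and $F_0$ have the same upper endpoint.

Approximations of the following type go back to de Haan and Resnick (1996) and Drees et al. (2003). We derive the version needed here.

**Lemma E.1.** *We have $\|F^{(m)}-F_0\|_\infty=O(A)$. If $\xi_0<0$, then for each small $\epsilon>0$ and all large $m$,*
$$|F^{(m)}-F_0|\le C|A|(1-F_0)^{1-2\epsilon}.$$
*In all cases, for each $s$,*
$$\{F^{(m)}(Q(s))-\Lambda(s)\}/A\longrightarrow-\Lambda'(s)\{\Psi(s)-\Psi_\infty\}/Q'(s).$$

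*Proof.* Let $k=1+|\rho|+|\xi_0|$. Item 3 and the formula for $\Psi$ give
$$|Q_m(s)-Q(s)|\le C|A|e^{\xi_0s}(e^{\epsilon s}+e^{-ks}),\qquad me^s\ge t_0.$$
Put $d(s)=C'|A|(e^{\epsilon s}+e^{-ks})$ with $C'$ large. The set $\{d\le1\}$ is an interval $[s_-,s_+]$, with $e^{-ks_-}\asymp e^{\epsilon s_+}\asymp1/|A|$. Since $k>|\rho|$, item 1 gives $me^{s_-}\to\infty$.

As $Q'(s)=e^{\xi_0s}$, we have $Q_m(s-d(s))<Q(s)<Q_m(s+d(s))$ on $[s_-,s_+]$. Since $Q_m$ is non-decreasing,
$$\Lambda(s-d(s))\le F^{(m)}(Q(s))\le\Lambda(s+d(s)).$$
Hence $|F^{(m)}(Q(s))-\Lambda(s)|\le C|A|\min(1,e^{-(1-\epsilon)s})$ on this interval. To the left of $Q(s_-)$, both distribution functions are at most $\Lambda(s_-+1)=o(A)$. To the right of $Q(s_+)$, both survival functions are at most $e^{1-s_+}=o(A)$. This proves the uniform bound.

For the weighted bound, only $s\ge s_+$ remains, because $1-\Lambda(s)\asymp\min(1,e^{-s})$. Item 2 and Potter's bound give
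$$Q(\infty)-Q_m(u)\ge ce^{(1+\epsilon)\xi_0u},\qquad u\ge0.$$
For $s\ge s_+$, the event $Q_m(\zeta)>Q(s)$ forces $\zeta\ge0$, and then $\zeta\ge s/(1+\epsilon)-C$. So both survival functions at $Q(s)$ are at most $Ce^{-(1-\epsilon)s}\le C|A|e^{-(1-2\epsilon)s}$.

Finally, $Q_m=Q+A(\Psi-\Psi_\infty)+o(A)$ locally uniformly. Therefore $Q_m$ crosses the level $Q(s)$ at $s-A\{\Psi(s)-\Psi_\infty\}/Q'(s)+o(A)$. This gives the pointwise limit. ∎

We can represent the normalized sample so that
$$\sqrt n(F_n-F_0)=\mathbb U_n\circ F^{(m)}+\sqrt n(F^{(m)}-F_0).\tag{23}$$
If $\xi_0<0$, Lemma E.1 gives $1-F^{(m)}\le C(1-F_0)^{1-2\epsilon}$ for every small $\epsilon$. So (6) and the lemma imply (9) for every admissible $\kappa$, whatever the sign of $\xi_0$.

Integrating (9) over level sets, as in Appendix B, gives
$$|(\mathbb P_n-P)f_\theta^\alpha|\le C_nn^{-1/2}\mathcal R(\xi)I(\theta).$$
By (7) and the assumption on $\bar\xi_n$, we have $\mathcal R(\xi)=o(\sqrt n)$ uniformly on $\Theta_n$. So (8) holds in probability, which yields existence and consistency.

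Proposition C.1 now applies. It remains to find the limit of
$$\mathbb G_n\ell=-\int\sqrt n(F_n-F_0)\,\ell'.$$
For the first term in (23), we have $E|\mathbb U_n(u)-\mathbb U_n(u')|\le|u-u'|^{1/2}$. By Lemma E.1 and the integrability statement in Proposition C.1,
$$E\Big|\int(\mathbb U_n\circ F^{(m)}-\mathbb U_n\circ F_0)\,\ell'\Big|\le\int|F^{(m)}-F_0|^{1/2}|\ell'|\longrightarrow0.$$
The variable $-\int(\mathbb U_n\circ F_0)\ell'$ is the normalized sum of $\ell-P\ell$ over an exact GEV sample. It converges in law to $\mathcal N(0,\Sigma)$.

For the second term, Lemma E.1, dominated convergence and the substitution $x=Q(s)$ give
$$-\sqrt n\int(F^{(m)}-F_0)\,\ell'\longrightarrow\lambda E\big[\ell'(Q(\zeta))\{\Psi(\zeta)-\Psi_\infty\}\big].$$
Undoing the shift by $A(m)\Psi_\infty$ adds $\lambda\Psi_\infty$ to the mean of the location coordinate. ∎
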